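# From Information Consistency to Posterior Consistency for Gaussian Process Methods With Learned Length Scales

Claude

*Autonomous unpublished manuscript*

***Abstract*—Information consistency of a Bayesian method requires only prior mass near the truth, whereas proofs of posterior convergence also use global conditions on the prior. For Gaussian process (GP) models with learned length scales, these are exponential tail bounds on the hyperprior or limits on the search range.**

**We remove these conditions for Gaussian and Matérn kernels with bounded amplitude and one length scale per coordinate. The covariate density is bounded above and below on a cube. The likelihood has bounded curvature and identifies the latent value, as in logistic, probit and Gaussian regression. At every bounded nonconstant true function, and for every hyperprior, the expected posterior squared Hellinger error is $O((D_n+\log n)/n)$, where $D_n$ is the cumulative Kullback risk. For log-concave likelihoods, maximizing the marginal likelihood over all length scales attains the same bound with the best $D_n$ in the kernel family. Adaptive rates follow. Restrictions on the truth and on the family are needed: a GP classifier with a gamma hyperprior is information consistent but posterior inconsistent at pure noise, and a probit model with a sum of two kernels is so throughout a reproducing kernel Hilbert space.**

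***Index Terms*—Adaptation, Gaussian process, hierarchical Bayes, information consistency, marginal likelihood, posterior consistency, regret bound.**

## I. Introduction

We observe independent pairs $(x_i,y_i)$, $i=1,\dots,n$, with $x_i\sim\mu$ and $y_i\sim P(\cdot|f(x_i))$ for an unknown function $f$. For any function $u$, let $P_u$ be the corresponding law of one pair and $P(\boldsymbol y|u)=\prod_iP(y_i|u(x_i))$. A kernel $K$ defines a zero-mean GP prior $G_K$, with marginal likelihood $P_K(\boldsymbol y)=\int P(\boldsymbol y|u)\,dG_K(u)$.

In applications the kernel is learned. One either maximizes $P_K(\boldsymbol y)$ over a family $\mathcal K$, or places a hyperprior $\pi$ on $\mathcal K$. In the second case, write $P_\pi=\int P_K\,d\pi(K)$, and let $\Pi_n$ be the joint posterior of $(K,u)$. The cumulative Kullback risk is

$$D_n(\pi)=\mathrm E\left[\log\frac{P(\boldsymbol y|f)}{P_\pi(\boldsymbol y)}\right],$$

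and the method is *information consistent* at $f$ if $D_n(\pi)/n\to0$ [2]. We write $D_n(K)$ when $\pi$ is a point mass.

Seeger, Kakade, and Foster [1] bound $D_n(K)$ by a squared reproducing kernel Hilbert space (RKHS) norm plus a log-determinant, the *regret term*. Their bound extends to hyperpriors, since by convexity

$$D_n(\pi)\le\log\frac1{\pi(U)}+\sup_{K\in U}D_n(K)\qquad(U\subset\mathcal K).\tag{1}$$

Only the mass of good kernels enters (1). As [1] emphasizes, posterior consistency is a different matter, because it can be destroyed by prior mass on very complex functions. Known rates for learned length scales therefore ask that short length scales be exponentially unlikely, with an exponent matched to the dimension of the problem [4]–[6]. Gamma, log-normal and half-Cauchy hyperpriors on the length scale all violate this requirement.

We show that the marginal likelihood itself provides the required exponential penalty. Let $h(u,f)$ be the Hellinger distance between $P_u$ and $P_f$. Consider Gaussian or Matérn kernels of bounded amplitude, a covariate density bounded above and below on a cube, and a likelihood satisfying (A1) and (A2) below. If $f$ is bounded and not constant, then

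$$\mathrm E\int h^2(u,f)\,d\Pi_n\le C\,\frac{D_n(\pi)+\log n}{n}\qquad\text{for every }\pi,$$

where $C$ depends on neither $\pi$ nor $n$. Thus every information rate is a posterior rate, up to $(\log n)/n$. By convexity, the bound also holds for the squared Hellinger risk of the last predictive distribution, without Cesàro averaging.

Section II states a general theorem, and Section III explains how the regret term penalizes complex kernels. Section IV treats concrete kernel families, marginal likelihood maximization, rates and counterexamples. Earlier work is discussed in Section V. Longer proofs are in the Appendices.

## II. Main Result

The covariate space is a compact subset of $\mathbb R^d$, and $n\ge3$. Kernels are continuous and have continuous sample paths. Each $K\in\mathcal K$ has constant diagonal $K(x,x)=\tau^2$, with *amplitude* $\tau$ in a fixed set $\mathcal T\subset(0,\kappa]$, where $\kappa\ge1$. The RKHS norm is $\|\cdot\|_K$ and the norm of $L_2(\mu)$ is $\|\cdot\|_\mu$. Squared Hellinger distance means $\int(\sqrt p-\sqrt q)^2\le2$.

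Let $Q_\tau=\int P(\cdot|t)N(t|0,\tau^2)\,dt$. This is the law of a response when the latent function is white noise. We make three assumptions.

- **(A1)** The loss $-\log P(y|t)$ is twice differentiable in $t$, with second derivative at most $c$, where $c\ge1$.
- **(A2)** $f$ is bounded. For some $c_0\in(0,1]$ and all $t,x$, the squared Hellinger distance between $P(\cdot|t)$ and $P(\cdot|f(x))$ is at least $c_0\min\{(t-f(x))^2,1\}$.
- **(A3)** There are $\psi(x,y)\in[0,1]$ and $\Delta>0$ such that $\mathrm E_{P_f}\psi\ge\mathrm E_{\mu\otimes Q_\tau}\psi+\Delta$ for all $\tau\in\mathcal T$.

(A1) is the assumption of [1]. Both (A1) and (A2) hold at every bounded $f$ for the logistic, probit, Gaussian and Student-$t$ likelihoods.

Given (A2), *(A3) holds whenever $f$ is not $\mu$-almost everywhere constant*. In that case $x$ and $y$ are dependent, so there are sets with $P_f(x\in S,y\in S')>\mu(S)P_f(y\in S')$. Take $\psi=\frac12+\frac12(1_S(x)-\mu(S))1_{S'}(y)$. If $\mathcal T=\{\tau\}$, then (A3) says exactly that $P_f\ne\mu\otimes Q_\tau$.

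Let $\lambda_0\ge\lambda_1\ge\cdots$ be the eigenvalues of $K$ in $L_2(\mu)$, with eigenfunctions $\phi_s$. Define

$$R_K(m)=\sum_s\log(1+m\lambda_s),\qquad N_K=1/\lambda_0 .$$

The first quantity is the spectral form of the regret term [1, Lemma 1]. The second is roughly the number of correlation volumes in the domain. We call $K$ *regular*, with constants $B\ge1$ and $\gamma\in(0,1)$, if

$$R_K(Lm)\le BL^\gamma R_K(m)\qquad\text{for all }L\ge1,\ m\ge N_K.\tag{2}$$

In words, the regret grows sublinearly once each correlation volume contains data. Two kernels are *$\delta$-close* if their processes $u,u'$ can be realized as jointly Gaussian with $\mathrm E\|u-u'\|_\mu^2\le\delta$.

*Theorem 1 (Main Result):* Assume (A1)–(A3). Fix $n$, and suppose that for some $A\ge1$ and some integer $J\ge1$:

- **(K1)** every $K\in\mathcal K$ is regular with constants $B,\gamma$, or satisfies $R_K(n)\le AN_K$;
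- **(K2)** every $K\in\mathcal K$ with $N_K<n$ is $1/n$-close to one of $J$ fixed kernels.

Then, for every hyperprior $\pi$ on $\mathcal K$,

$$\mathrm E\int\left[n\,h^2(u,f)+R_K(n)\right]d\Pi_n(K,u)\le CA\left(D_n(\pi)+\log(nJ)\right),\tag{3}$$

where $C$ depends only on $c,c_0,\kappa,\Delta,B,\gamma$.

The proof is in Appendix I. No hypothesis involves $\pi$, and the roughest kernels are exempt from (K2). The second term on the left of (3) is a quantitative Occam's razor: the posterior avoids kernels whose regret term greatly exceeds the risk attained. For a single regular kernel it gives $R_K(n)\le C(D_n(K)+\log n)$, a converse to the bound of [1].

## III. The Regret Term as an Occam Factor

We first collect elementary facts. The function $R_K$ is increasing and concave, so $R_K(Lm)\le LR_K(m)$ for $L\ge1$. Since $\sum_s\lambda_s=\tau^2$,

$$R_K(m)\le m\tau^2,\qquad\text{and}\qquad R_K(m)\ge m\tau^2\log2\ \text{ if }m\le N_K.\tag{4}$$

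The $\lambda_s$ are also the eigenvalues of the operator $\int K(\cdot,x)\otimes K(\cdot,x)\,d\mu$ on the RKHS. The map $\log|I+\cdot|$ is monotone and subadditive on positive operators. Hence $R_K$ is monotone and subadditive both in $K$ and in $\mu$. If $K,K'$ are $1/n$-close, then $K'\preceq2K+2\,\mathrm{Cov}(u-u')$, and so

$$R_{K'}(n)\le2R_K(n)+2.\tag{5}$$

By (A1), $\sqrt{P(y|t)P(y|t')}\ge e^{-c(t-t')^2/8}P(y|\frac{t+t'}2)$. Integration gives

$$h(u,u')\le\tfrac{\sqrt c}2\|u-u'\|_\mu.\tag{6}$$

Let $\xi$ be the derivative of the loss at $f(x)$. Integrating $P(y|f(x)+t)\ge P(y|f(x))e^{-t\xi-ct^2/2}$ shows that, given $x$, $\xi$ has mean zero and $\mathrm E\xi^2\le c$. An expert $g$ therefore has expected excess loss at most $\frac c2\|f-g\|_\mu^2$, and [1, Theorem 1 and Lemma 1] yield

$$D_n(K)\le\frac c2\,\mathcal B_n(K),\qquad\mathcal B_n(K)=\inf_g\left\{n\|f-g\|_\mu^2+\|g\|_K^2\right\}+R_K(n).\tag{7}$$

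The first lemma goes in the opposite direction: a large regret term forces small prior mass near $f$. Its proof applies the convexity argument of Opper and Vivarelli [15] to a reweighted Poisson design.

*Lemma 1:* Under (A2), with $c_1=c_0/(2+2\kappa^2)$,

$$\int e^{-mh^2(u,f)}\,dG_K(u)\le e^{-c_1R_K(m)}\qquad(m>0).$$

*Proof:* Let $\{z_i\}$ be a Poisson process with intensity $t\mu$ and kernel matrix $\boldsymbol K$, and put $F=|\boldsymbol I+\boldsymbol K|^{-1/2}$. For $t=c_0m$, (A2) and the Poisson Laplace functional give

$$e^{-mh^2(u,f)}\le\exp\left(-t\int\left(1-e^{-(u-f)^2/2}\right)d\mu\right)=\mathrm E_t\,e^{-\frac12\sum_i(u(z_i)-f(z_i))^2}.$$

The Gaussian integral of the right side over $u$ is at most $\mathrm E_tF$.

Adding a point $x$ multiplies $F$ by $(1+v(x))^{-1/2}$, where $v$ is the posterior variance under unit noise:

$$v(x)=\sup_g\Big\{2g(x)-\|g\|_K^2-\sum_ig(z_i)^2\Big\}\le\kappa^2.$$

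Let $\tilde{\mathrm E}$ denote expectation under the Poisson law reweighted by $F/\mathrm E_tF$. Differentiating in the intensity,

$$-\frac d{dt}\log\mathrm E_tF=\tilde{\mathrm E}\int\left(1-(1+v)^{-1/2}\right)d\mu\ge\frac1{2+2\kappa^2}\int\tilde{\mathrm E}v\,d\mu.$$

Since adding a point decreases $F$, the Mecke formula gives $\tilde{\mathrm E}\sum_ig(z_i)^2\le t\|g\|_\mu^2$ for each fixed $g$. Therefore

$$\tilde{\mathrm E}v(x)\ge\sup_g\left\{2g(x)-\|g\|_K^2-t\|g\|_\mu^2\right\}\ge\sum_s\frac{\lambda_s\phi_s(x)^2}{1+t\lambda_s}.$$

The $\mu$-integral of the last sum is $R_K'(t)$. Integrate over $t\in[0,c_0m]$ and use $R_K(c_0m)\ge c_0R_K(m)$. ∎

For an event $E$, write $P_K^n(E)=\int P_u^n(E)\,dG_K(u)$. The next lemma shows that a single test penalizes all short length scales at once.

*Lemma 2:* Assume (A1) and (A3), and let $c_2=2\Delta^2/(9c)$. There is an event $E_0$ with $P_f^n(E_0)\ge1-e^{-c_2n}$ such that

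$$P_K^n(E_0)\le2e^{-c_2\min\{N_K,n\}}\qquad\text{for all }K\in\mathcal K.$$

*Proof:* Let $E_0=\{n^{-1}\sum_i\psi(x_i,y_i)\ge\mathrm E_{P_f}\psi-\Delta/3\}$. Hoeffding's inequality gives the first claim.

Write $u=\sum_s\sqrt{\lambda_s}z_s\phi_s$ with standard normal $z_s$. By (6), $\mathrm E_{P_u}\psi$ is a $\frac12\sqrt{c\lambda_0}$-Lipschitz function of $(z_s)$. Its mean is $\mathrm E_{\mu\otimes Q_\tau}\psi$. By Gaussian concentration, $\mathrm E_{P_u}\psi\le\mathrm E_{P_f}\psi-2\Delta/3$ outside a set of $G_K$-measure at most $e^{-c_2N_K}$. For such $u$, Hoeffding's inequality gives $P_u^n(E_0)\le e^{-c_2n}$. ∎

The penalty $N_K$ can be much smaller than $R_K(n)$. Sublinear growth closes this gap.

*Lemma 3:* Assume (A1) and (A2). Put $M=40c$, $\vartheta=c_1/(9M)$ and $\Gamma=\lceil\log(nJ)\rceil$. Given $J$ kernels, there is an event $E_1$ with $P_f^n(E_1)\ge1-2/n$ and the following properties. Let $K$ have amplitude at most $\kappa$ and be $1/n$-close to one of the $J$ kernels. Write $R=R_K(n)$ and $t_K=\lceil2R\rceil+2+\Gamma$.

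(a) For all integers $t\ge t_K$,

$$\int_{nh^2(u,f)\ge4Mt}P_u^n(E_1)\,dG_K(u)\le4e^{-t}.$$

(b) If $R\le\vartheta L\,R_K(n/L)$ for some $L\ge1$, then $P_K^n(E_1)\le5e^{16M\Gamma-R/L}$.

This is proved in Appendix I.

## IV. Applications to Consistency and Convergence Rates

### A. Gaussian and Matérn Kernels, Arbitrary Hyperpriors

Consider the kernels

$$K(x,x')=\tau^2k\big(a_1(x_1-x_1'),\dots,a_d(x_d-x_d')\big),\qquad\tau\in\mathcal T,\quad a\in[0,\infty)^d,$$

where the $a_j$ are inverse length scales and $k(0)=1$. We treat three settings.

- **(G)** $k(z)=e^{-|z|^2}$, and $\mu$ has a density on $[0,1]^d$ that is bounded above and away from zero.
- **(M)** $k$ is the Matérn function with fixed $\nu>0$, with spectral density proportional to $(1+|\omega|^2)^{-\nu-d/2}$, and $\mu$ is as in (G).
- **(I)** $k(z)=e^{-|z|^2}$ and $a_1=\dots=a_d$. The measure $\mu$ has intrinsic dimension $\rho>0$: balls of radius $r\le1$ centered in its support have mass between two constant multiples of $r^\rho$.

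Put $A_n=1$ in (G) and (M), and $A_n=(\log n)^{d+1}$ in (I). From now on, constants may depend on $f$, $\mu$, the likelihood and the kernel family.

*Theorem 2:* Assume (A1)–(A3) and one of (G), (M), (I). There is $C$ such that, for all $n$ and all hyperpriors $\pi$ on $(\tau,a)$,

$$\mathrm E\int h^2(u,f)\,d\Pi_n\le CA_n\frac{D_n(\pi)+\log n}n.$$

Appendix II derives this from Theorem 1.

### B. Marginal Likelihood Maximization

Let $\hat K$ be any measurable choice with $P_{\hat K}(\boldsymbol y)\ge n^{-1}\sup_{K\in\mathcal K}P_K(\boldsymbol y)$. The supremum runs over all length scales and all $\tau\in\mathcal T$. Let $\hat\Pi_n$ be the posterior for the prior $G_{\hat K}$.

*Theorem 3:* Under the assumptions of Theorem 2, suppose also that $-\log P(y|t)$ is convex in $t$. Then

$$\mathrm E\int h^2(u,f)\,d\hat\Pi_n\le CA_n\frac{\inf_{K\in\mathcal K}D_n(K)+\log n}n.$$

The proof is in Appendix III.

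### C. Adaptive Rates

Call $\pi$ *diffuse* if $\tau$ and the free parameters $a_j$ are independent, and each $a_j$ has a density at least $\exp(-C(1+|\log a_j|)^q)$ on $(0,\infty)$, for some $C$ and $q\ge1$. Independent half-Cauchy or log-normal length scales are examples.

Let $S$ be a nonempty set of coordinates. Say that $f$ has *smoothness* $(\alpha_j)_{j\in S}$ if $f(x)=F(x_S)$ for some $F\in L_2(\mathbb R^S)$ whose Fourier transform satisfies

$$\int_{|\omega_j|>\Omega}|\hat F(\omega)|^2d\omega\le C\Omega^{-2\alpha_j}\qquad(\Omega\ge1,\ j\in S).$$

This includes anisotropic Sobolev functions and compactly supported Hölder functions. Define $\bar\alpha$ by $1/\bar\alpha=\sum_{j\in S}1/\alpha_j$.

*Corollary 1:* Assume (A1)–(A3). Use a fixed diffuse hyperprior or, if the loss is convex, use $\hat K$. The expected posterior value of $h^2(u,f)$ is

- $O\big(n^{-2\bar\alpha/(2\bar\alpha+1)}\big)$ in (M), if $f$ has smoothness $(\alpha_j)$ with $0<\alpha_j\le\nu$;
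- $O\big((n^{-1}\log n)^{2\bar\alpha/(2\bar\alpha+1)}\big)$ in (G), if $f$ has smoothness $(\alpha_j)$ with $\alpha_j>0$;
- $O\big(n^{-2\alpha/(2\alpha+\rho)}(\log n)^{2d+2}\big)$ in (I), if $f$ is the restriction of a bounded Hölder function of order $\alpha>0$ on $\mathbb R^d$.

See Appendix IV for the proof. The methods do not use $S$, the smoothness, or $\rho$. The first rate is the classical minimax rate, with no logarithmic factor.

### D. Inconsistency

Assumption (A3) cannot be dropped, and some condition on the kernel family is needed.

*Theorem 4:* Let $\mu$ be as in (G). In both cases below there is $\eta>0$ such that $\Pi_n(h(u,f)\le\eta)\to0$ in probability.

(i) The kernel is $\tau^2k((x-x')/\ell)$, Gaussian or Matérn, with $\tau$ fixed. (A1) and (A2) hold, and $P_f=\mu\otimes Q_\tau$. Under $\pi$, the length scale $\ell>0$ has finite moments of all positive orders, and $\pi(\ell\le t)\ge t^q$ for some $q$ and all small $t$. Here $D_n(\pi)=O(\log n)$.

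(ii) The likelihood is probit. The kernel is $K_0+k((x-x')/\ell)$, where $K_0(x,x')=e^{-|x-x'|^2}$, $k$ is Matérn, and $\ell$ is uniform on $(0,1)$. The truth $f$ is any element of the RKHS of $K_0$. Here $D_n(\pi)=O((\log n)^{d+1})$.

The proof is in Appendix V. Case (i) covers logistic and probit classification at $f\equiv0$, with any gamma or half-normal hyperprior on $\ell$.

Theorems 2 and 4(i) give an exact criterion in (G) and (M) with fixed amplitude, under (A1) and (A2). Information consistency at $f$ implies posterior consistency at $f$ for every hyperprior if and only if $P_f\ne\mu\otimes Q_\tau$.

## V. Conclusion

The regret term bounds the cost of using a kernel. For regular kernels under (A1)–(A3), we showed that it also measures how strongly the data reject a kernel that is too complex. In the settings above, this replaces tail conditions on the length scale hyperprior, so posterior rates can be read from the elementary bounds (1) and (7).

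For a fixed kernel, van der Vaart and van Zanten [3] strengthened the results of [1] to posterior risk bounds. Their adaptation theorem [4] uses a hyperprior with tail $\exp(-a^d)$, up to logarithms in the exponent. Later work meets the tail requirement by coupling the length scales [5], by using the manifold dimension [6], or by making the hyperprior depend on the data [7]. Tempering the likelihood avoids global conditions [8], and is the main route taken for heavy-tailed priors in [9], [10], but it changes the posterior. The logarithmic factor in our rate for (G) matches the one found for heat kernel priors in [11].

Two lines of work are closest to ours. Rousseau and Szabó [12] analyze marginal likelihood maximization over hyperparameter sets that depend on $n$, and hyperpriors with exponentially small mass outside those sets. The split into near and far functions in Lemma 3(b) follows their approach. Lemmas 1 and 2 let us carry it out in Hellinger distance and over all length scales. Diaconis and Freedman [13], and later Coram and Lalley [14], found that hierarchical step function priors for binary regression need no tail condition for consistency, except at success probability $1/2$. Theorems 2 and 4 establish this phenomenon for GPs, with rates.

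Several restrictions remain. The amplitude is bounded, the likelihood (including any noise level) is known, and errors are measured in Hellinger distance. The constants depend on $f$ through $\Delta$, so our bounds are not uniform near the exceptional function of Theorem 4(i).

## Appendix I
## Proof of the Main Result

We use two standard facts. First, for weights $w_s\in[0,1]$ and standard normal $z_s$,

$$\mathrm E\,e^{\frac14\sum w_sz_s^2}\le e^{\frac12\sum w_s},\qquad\text{so}\qquad\Pr\Big(\sum w_sz_s^2>2\sum w_s+4t\Big)\le e^{-t}.\tag{8}$$

Second, we use the tests of Le Cam and Birgé [16, Appendix D]. For every $g$ there is a test of $P_f^n$ against $\{P_u^n:h(u,g)\le h(g,f)/2\}$ with both error probabilities at most $2e^{-nh^2(g,f)/8}$. The factor $2$ allows the test to be nonrandomized.

*Proof of Lemma 3:* Let $K'$ be one of the $J$ kernels, with eigenvalues $\lambda_s'$ and process $u'=\sum_s\sqrt{\lambda_s'}z_s\phi_s'$. Let $t\ge\max\{R_{K'}(n),\Gamma\}$ be an integer. The weights $w_s=\min\{n\lambda_s',1\}$ sum to at most $t/\log2$. By (8), $\sum w_sz_s^2\le7t$ with probability at least $1-e^{-t}$.

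On this event, the part of $\sqrt n\,u'$ with $n\lambda_s'<1$ has squared norm at most $7t$. The remaining part lies in an ellipsoid with semi-axes $\sqrt{7t\,n\lambda_s'}$. By comparing volumes, this ellipsoid is covered by at most

$$\prod_{n\lambda_s'\ge1}3\sqrt{n\lambda_s'}\le3^{t/\log2}e^{t/2}\le e^{3t}$$

balls of radius $\sqrt{7t}$. Hence there is a set $\mathcal G(K',t)$ of at most $e^{3t}$ functions such that, with probability at least $1-e^{-t}$, some member $g$ satisfies $n\|u'-g\|_\mu^2\le14t$.

Let $E_1$ be the event that $P_f^n$ is accepted against every $g\in\mathcal G(K',t)$ with $nh^2(g,f)\ge Mt$, for all such $K'$ and $t$. Its complement has $P_f^n$-probability at most $2J\sum_{t\ge\Gamma}e^{3t-5t}\le2/n$.

For (a), couple $u\sim G_K$ with the process $u'$ of a $1/n$-close $K'$. By (5), the set $\mathcal G(K',t)$ is defined for all $t\ge t_K$. By (8), $n\|u-u'\|_\mu^2\le6t$ with probability at least $1-e^{-t}$. Note that $(\sqrt{14}+\sqrt6)^2<40$. So by (6), outside a set of measure $2e^{-t}$, some $g\in\mathcal G(K',t)$ has $nh^2(u,g)\le Mt/4$.

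If also $nh^2(u,f)\ge4Mt$, then $nh^2(g,f)\ge Mt$ and $h(u,g)\le h(g,f)/2$. Thus $P_u^n(E_1)\le2e^{-t}$, which proves (a).

For (b), part (a) shows that the set $\{nh^2\ge4Mt_K\}$ contributes at most $4e^{-2R}$. By Lemma 1 with $m=n/L$ and Markov's inequality, its complement has prior mass at most

$$\exp\big(4Mt_K/L-c_1R_K(n/L)\big)\le\exp\big(8MR/L+16M\Gamma-9MR/L\big).$$

Here we used $t_K\le2R+4\Gamma$. Adding the two contributions proves (b). ∎

*Proof of Theorem 1:* Let $E=E_0\cap E_1$, so that $P_f^n(E^c)\le C/n$. Write $R=R_K(n)$, $N=\min\{N_K,n\}$, and

$$W(K,u)=nh^2(u,f)+R+N\le(3+\kappa^2)n.$$

We claim that, for $\beta=1/(C'A)$ with $C'$ large enough,

$$\int e^{\beta W(K,u)}P_u^n(E)\,dG_K(u)\le e^{C\Gamma}\qquad\text{for all }K\in\mathcal K.\tag{9}$$

If $N_K\ge n$, this follows directly from Lemma 2.

Let $N_K<n$, and fix $L\ge1$ with $BL^{\gamma-1}\le\vartheta$. If $K$ is regular and $n/L\ge N_K$, then Lemma 3(b) applies. Otherwise (K1) and (4) give $R\le\max\{A,\kappa^2L\}N$. Combining either conclusion with Lemma 2,

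$$P_K^n(E)\le\exp\big(C\Gamma-(R+N)/(CA)\big).$$

For $16\beta M\le1$, summing Lemma 3(a) over $t\ge t_K$ gives

$$\int e^{2\beta nh^2(u,f)}P_u^n(E)\,dG_K(u)\le Ce^{8\beta Mt_K}.$$

By Cauchy–Schwarz, the left side of (9) is at most

$$C\exp\Big(C\Gamma+\beta(R+N)+8\beta MR-\frac{R+N}{2CA}\Big).$$

This proves (9) when $C'$ is large.

Now define

$$Z_K=\int e^{\beta W(K,u)}\frac{P(\boldsymbol y|u)}{P(\boldsymbol y|f)}\,dG_K(u),\qquad Z=\int Z_K\,d\pi(K).$$

By (9), $\mathrm E[1_EZ_K]\le e^{C\Gamma}$, and the same holds for $Z$. Jensen's inequality gives

$$\beta\int W\,d\Pi_n\le\log Z+\log\frac{P(\boldsymbol y|f)}{P_\pi(\boldsymbol y)}.$$

We have $\mathrm E[1_E\log Z]\le\log(1+e^{C\Gamma})$. The negative part of the last logarithm has mean at most $1$, so its positive part has mean at most $D_n(\pi)+1$. On $E^c$ we use $W\le(3+\kappa^2)n$. Together these bounds give (3). ∎

## Appendix II
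## Regularity of Gaussian and Matérn Kernels

We prove Theorem 2 by verifying (K1) and (K2) with $A=CA_n$ and $J\le n^C$. Constants here do not depend on $(\tau,a)$.

In (G) and (M), we may take $\tau=1$ and $\mu$ uniform when checking (2). Indeed, (2) is invariant under scaling of $K$. Changing the eigenvalues, or the threshold $N_K$, by bounded factors only changes $B$. Coordinates with $a_j=0$ can be dropped, and a constant kernel is regular.

Put $N_a=\prod_j\max\{a_j,1\}$. Since $k$ is positive and decays exponentially, the bounds $\iint K\le\lambda_0\le\sup_x\int K(x,\cdot)$ give $N_K\asymp N_a/\tau^2$.

*Gaussian kernel:* Center the cube at the origin, and let $w_b(x)=e^{-2b|x|^2}$ with $b\ge1$. The eigenvalues of $K$ for the measure $w_b(x)\,dx$ on $\mathbb R^d$ are [17], [1, Appendix II]

$$\prod_j\sqrt{\pi/H_j}\;e^{-l_j\beta_j},\qquad l_j\in\{0,1,2,\dots\},$$

where

$$H_j=b+a_j^2+\sqrt{b^2+2ba_j^2},\qquad\beta_j=\operatorname{arccosh}(1+b/a_j^2).$$

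The factor $\prod_j\sqrt{\pi/H_j}$ lies between $(\pi/(4b))^{d/2}/N_a$ and $\pi^{d/2}/N_a$. Moreover,

$$w_b-e^{-b/4}w_{b/2}\le1_{\rm cube}\le e^{bd/2}w_b.$$

Let $\mathcal N(\Lambda)$ count the eigenvalues on the cube that are at least $e^{-\Lambda}/N_a$. Take $b=8\Lambda$ and apply Weyl's inequality to the last display. For $\Lambda\ge\Lambda_0(d)\ge1$, the count $\mathcal N(\Lambda)$ is at least the number of $l$ with $\sum l_j\beta_j\le\Lambda/2$, and at most the number with $\sum l_j\beta_j\le C\Lambda$. Therefore

$$\mathcal N(\Lambda)\asymp\prod_j\left(1+\frac\Lambda{\operatorname{arccosh}(1+8\Lambda/a_j^2)}\right).\tag{10}$$

In particular, $\mathcal N(\Lambda+i)\le C(1+i)^d\mathcal N(\Lambda)$ for $i\ge0$.

For $m=N_ae^\Lambda$ we have $R_K(m)\ge\mathcal N(\Lambda)\log2$. Using $\log(1+t)\le\sqrt t$ for the eigenvalues below $1/m$,

$$R_K(Lm)\le R_K(m)+\mathcal N(\Lambda)\log L+\sqrt L\sum_{i\ge0}e^{-i/2}\mathcal N(\Lambda+i+1)\le C\sqrt L\,R_K(m).$$

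This is (2). The same summation shows that, for large $n$,

$$R_K(n)\le C\,\mathcal N(\log n)\log n.\tag{11}$$

*Matérn kernel:* After rescaling, we have the kernel $k$ on $\prod_j[0,a_j]$. Split this box into $N'=\prod_j\lceil a_j\rceil\asymp N_a$ translates of a box $T\subset[0,1]^d$. Let $R_T$ be the regret term of $k$ under the uniform law on $T$. We claim that

$$R_K(m)\asymp N'R_T(m/N').\tag{12}$$

The upper bound is subadditivity.

For the lower bound, keep every third tile in each direction. At least $3^{-d}N'$ tiles remain, at mutual distances at least $1$. Choose smooth cutoffs $\chi_i$, equal to one on these tiles, with disjoint supports and uniformly bounded derivatives. The RKHS of $k$ is the Sobolev space of order $\nu+d/2$, and

$$\Big\|\sum_i\chi_ig_i\Big\|_k^2\le C\sum_i\|g_i\|_k^2.$$

This is the product rule for integer orders, and follows by interpolation for the others. By the min-max principle, the eigenvalues of $K$ dominate those of $T$, divided by $CN'$ and repeated once for each remaining tile. This proves (12).

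It remains to prove (2) for $R_T$ and $m\ge1$. Let $\zeta=\min\{\nu,1\}/2$. For integers $q\ge1$ we have, as kernels on $[0,1]^d$,

$$k((x-x')/q)\preceq2+Cq^{-2\zeta}k(x-x').\tag{13}$$

To see this, let $\hat k$ be the spectral density of $k$, so that the left side has spectral density $q^d\hat k(q\omega)$. For $|\omega|>1$ this is at most $Cq^{-2\nu}\hat k(\omega)$. For $|\omega|\le1$, the functions $\cos\omega^Tx-1$ and $\sin\omega^Tx$ on the cube have extensions of RKHS norm at most $C|\omega|$. Hence $\cos\omega^T(x-x')\preceq2+C|\omega|^2k(x-x')$. Finally,

$$\int_{|\omega|\le1}|\omega|^2q^d\hat k(q\omega)\,d\omega\le q^{-2\zeta}\int|\omega|^{2\zeta}\hat k(\omega)\,d\omega\le Cq^{-2\zeta},$$

which proves (13).

Split $T$ into $q^d$ congruent boxes, with $q=\lceil L^{1/(d+2\zeta)}\rceil$. Subadditivity and (13) give

$$R_T(Lm)\le q^d\big[\log(1+2Lm)+R_T(Cm)\big]\le CL^{d/(d+2\zeta)}(1+\log L)\,R_T(m).$$

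The last step uses $R_T(m)\ge\log(1+m/C)$. Thus (2) holds for any $\gamma\in(d/(d+2\zeta),1)$.

*Setting (I):* Let $\bar a=\max\{a,1\}$. The upper bound on the mass of balls gives $\lambda_0\le\sup_x\int K(x,\cdot)\,d\mu\le C\bar a^{-\rho}$. The lower bound shows that $C\bar a^\rho$ balls of radius $1/\bar a$ cover the support.

On each ball, in centered and rescaled coordinates, the kernel is $\tau^2e^{-|z|^2}e^{2z^Tz'}e^{-|z'|^2}$ with $|z|,|z'|\le1$. Truncate the middle factor at degree $C\log n$. This gives a kernel of rank at most $C(\log n)^d$, plus a positive remainder with diagonal at most $1/n$. By subadditivity,

$$R_K(n)\le C\bar a^\rho(\log n)^{d+1}\le CA_nN_K.\tag{14}$$

*Condition (K2):* In all three settings, $N_K<n$ forces $\max_ja_j\le n^C$. Realize all the processes as $\tau w(a_1x_1,\dots,a_dx_d)$, for one stationary process $w$ with covariance $k$. Since $k$ is Hölder continuous, a grid of size $n^C$ in $(\tau,a)$ approximates each such process with mean square error at most $1/n$, uniformly in $x$. Any other fixed power of $1/n$ is attained by increasing $C$. ∎

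## Appendix III
## Marginal Likelihood Maximization

We prove Theorem 3, and may assume that $n$ is large. Let $r_K=\log(P(\boldsymbol y|f)/P_K(\boldsymbol y))$. Fix $K_*\in\mathcal K$ and put $r=\max\{r_{K_*},0\}+\log n$. Then $r_{\hat K}\le r$ and $\mathrm Er\le D_n(K_*)+1+\log n$. It suffices to show that

$$n\int h^2(u,f)\,d\hat\Pi_n\le CA_nr\tag{15}$$

with probability at least $1-C/n$. This is trivial if $r>n$, so assume $r\le n$. Bold letters denote vectors of values at the design points.

*Reduction to a grid.* With probability at least $1-C/n$, the design is separated. In (G) and (M) this means that any two points differ by at least $n^{-3}$ in every coordinate. In (I) it means that their distance is at least $n^{-3/\rho}$.

Fix a large $b$, and take a sufficiently fine grid $\mathcal K_n\subset\mathcal K$ of size $n^C$ in the range $\max_ja_j\le n^b$. On a separated design, the process $u$ of any $K\in\mathcal K$ can be coupled with the process $u'$ of some $K'\in\mathcal K_n$. The coupling is jointly Gaussian, satisfies $\mathrm E|\boldsymbol u-\boldsymbol u'|^2\le n^{-7}$, and has the property that

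$$\text{either}\quad\mathrm E\|u-u'\|_\mu^2\le n^{-8}\quad\text{or}\quad N_{K'}\ge n.\tag{16}$$

If $\max_ja_j\le n^b$, this is the coupling of Appendix II. Otherwise, truncate the $a_j$ at $n^b$ and take the nearest grid kernel, which has $N_{K'}\ge n$. Both kernel matrices then have off-diagonal entries smaller than any power of $1/n$. Take $\boldsymbol u=\boldsymbol K^{1/2}\boldsymbol z$ and $\boldsymbol u'=\boldsymbol K'^{1/2}\boldsymbol z$ with a common standard normal $\boldsymbol z$, and extend each vector to a process by its conditional law.

Let $\boldsymbol\xi$ be the vector of loss derivatives at $f$. By (9) and Markov's inequality, with probability at least $1-C/n$,

$$|\boldsymbol\xi|^2\le cn^2\qquad\text{and}\qquad\log Z_{K'}\le C\log n\ \text{ for all }K'\in\mathcal K_n.$$

Fix data with all these properties.

*Transfer of the posterior.* Let $\mathbb P$ be the coupling for $K=\hat K$, and let $d\mathbb Q\propto P(\boldsymbol y|u)\,d\mathbb P$. Under $\mathbb Q$, the function $u$ has law $\hat\Pi_n$. By convexity of the loss, the relative entropy $\mathcal D=\mathrm D[\mathbb Q\,\|\,\mathbb P]$ is finite and satisfies

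$$\mathcal D=r_{\hat K}+\mathrm E_{\mathbb Q}\log\frac{P(\boldsymbol y|u)}{P(\boldsymbol y|f)}\le n+|\boldsymbol\xi|\,\mathrm E_{\mathbb Q}|\boldsymbol u-\boldsymbol f|.$$

We use the duality inequality $\mathrm E_{\mathbb Q}g\le\mathcal D+\log\mathrm E_{\mathbb P}e^g$, as in [1]. Together with (8), it gives $\mathrm E_{\mathbb Q}\|e\|^2\le(4\mathcal D+2)\,\mathrm E_{\mathbb P}\|e\|^2$ for every $e$ that is centered Gaussian under $\mathbb P$.

Taking $e=\boldsymbol u$ yields $\mathcal D\le Cn^{3/2}\sqrt{\mathcal D+1}$, so $\mathcal D\le Cn^3$. It follows that $\mathrm E_{\mathbb Q}|\boldsymbol u-\boldsymbol f|^2\le Cn^4$ and $\mathrm E_{\mathbb Q}|\boldsymbol u-\boldsymbol u'|^2\le Cn^{-4}$. The gradient of the total loss at $\boldsymbol u$ has norm at most $|\boldsymbol\xi|+c|\boldsymbol u-\boldsymbol f|$. By (A1) and Cauchy–Schwarz,

$$\mathrm E_{\mathbb Q}\log\frac{P(\boldsymbol y|u)}{P(\boldsymbol y|u')}\le C.$$

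A second use of duality gives

$$\log Z_{K'}\ge\beta\,\mathrm E_{\mathbb Q}W(K',u')+\mathrm E_{\mathbb Q}\log\frac{P(\boldsymbol y|u')}{P(\boldsymbol y|f)}-\mathcal D\ge\beta\,\mathrm E_{\mathbb Q}W(K',u')-r-C.$$

Hence $\mathrm E_{\mathbb Q}W(K',u')\le CA_nr$. In the first case of (16), inequality (6) gives $n\,\mathrm E_{\mathbb Q}h^2(u,f)\le2\,\mathrm E_{\mathbb Q}W(K',u')+C$. In the second case, $nh^2(u,f)\le2n\le2W(K',u')$. Both imply (15). ∎

## Appendix IV
## Adaptive Rates

We prove Corollary 1. Suppose $K,K'$ are $1/n$-close. An element of the RKHS of $K$ has the form $g=\mathrm E[u\,z]$, for a centered Gaussian variable $z$ with $\mathrm Ez^2=\|g\|_K^2$. Then $g'=\mathrm E[u'z]$ satisfies $\|g'\|_{K'}\le\|g\|_K$ and $n\|g-g'\|_\mu^2\le\|g\|_K^2$. With (5), this gives $\mathcal B_n(K')\le3\mathcal B_n(K)+2$.

For $\max_ja_j\le n^C$, a diffuse hyperprior gives mass at least $\exp(-C(\log n)^q)$ to the inverse length scales that are $1/n$-close to $a$. It also gives fixed positive mass to amplitudes above some $\tau_0>0$, and such amplitudes change $\mathcal B_n$ by bounded factors. By (1), (7) and Theorems 2 and 3, it is enough to bound $\mathcal B_n(K)$ for $\tau=1$ and one polynomially bounded $a$.

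In (M) and (G), let $\varepsilon^2$ be the claimed rate and $p=|S|$. Put $a_j=0$ for $j\notin S$ and $\Omega_j=\varepsilon^{-1/\alpha_j}$ for $j\in S$. Let $\hat g$ be the restriction of $\hat F$ to the box $\{|\omega_j|\le\Omega_j,\ j\in S\}$. Then $\|f-g\|_\mu^2\le C\varepsilon^2$ and

$$\|g\|_K^2\le C\prod_{j\in S}a_j\int_{\rm box}\frac{|\hat F(\omega)|^2}{\hat k((\omega_j/a_j)_j)}\,d\omega,\tag{17}$$

where $\hat k$ is now the spectral density in dimension $p$.

*Setting (M):* Take $a_j=\Omega_j\varepsilon^{1/\nu}\ge1$. Summing over dyadic ranges of $|\omega_j|$ shows that the integral in (17) is at most

$$C+C\sum_j(\Omega_j/a_j)^{2\nu+p}\Omega_j^{-2\alpha_j}\le C\varepsilon^{-p/\nu}.$$

So $\|g\|_K^2\le C\prod_j\Omega_j=Cn\varepsilon^2$.

By Widom's theorem [18], the Matérn eigenvalues on a fixed cube in $\mathbb R^p$ are of exact order $s^{-(2\nu+p)/p}$. The tile in (12) has sides in $[1/2,1]$, so

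$$R_K(n)\le CN_a(n/N_a)^{p/(2\nu+p)}=Cn\varepsilon^2.$$

*Setting (G):* Take $a_j=\Omega_j/\sqrt{\delta\log n}$. Split the integral in (17) according to whether $|\omega_j|\le a_j$ for all $j$. It is then at most $C+Cn^{p\delta/4}\sum_ja_j^{-2\alpha_j}$, which is bounded for small fixed $\delta$. By (10) and (11), $R_K(n)\le C(\log n)\prod_j\Omega_j=Cn\varepsilon^2$. The same bound holds for $\|g\|_K^2$.

*Setting (I):* We localize $f$ near the support, as in [19]. Let $V$ have Fourier transform $e^{-|\omega|^2}\sum_{j\le\lceil\alpha\rceil}|\omega|^{2j}/j!$. It has integral one, vanishing moments of orders $1,\dots,\lceil\alpha\rceil$, Gaussian tails, and $|\hat V|^2\le C\hat k$.

Take $a=n^{1/(2\alpha+\rho)}$. Let $U$ be the set of points within $(\log n)/a$ of the support, and put $g=a^dV(a\,\cdot)*(f1_U)$. On the support, $|f-g|\le Ca^{-\alpha}+C/n$. Also $\|g\|_K^2\le Ca^d\operatorname{vol}(U)\le Ca^\rho(\log n)^d$. With (14), this gives $\mathcal B_n(K)\le Ca^\rho(\log n)^{d+1}$, which yields the claimed rate. ∎

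## Appendix V
## Inconsistency

We prove Theorem 4. Write the kernel as $K_\ell=K_0+M_\ell$, with $K_0=0$ in case (i) and $\tau=1$ in case (ii). The posterior mass in question is the ratio

$$\frac{\iint_{h(u,f)\le\eta}P(\boldsymbol y|u)/P(\boldsymbol y|f)\;dG_{K_\ell}(u)\,d\pi(\ell)}{P_\pi(\boldsymbol y)/P(\boldsymbol y|f)}.$$

*Denominator.* Given the design, the true law of $\boldsymbol y$ is the likelihood mixed over $\boldsymbol u\sim N(\boldsymbol m,\tau^2\boldsymbol I)$. In (i), $\boldsymbol m=0$. In (ii), $\boldsymbol m=\sqrt2\boldsymbol f$, because $\mathrm E\,\Phi(\sqrt2t+z)=\Phi(t)$ for standard normal $z$.

Let $\ell\le n^{-4}$. With probability at least $1-C/n$, all design points are at least $n^{-3}$ apart. For large $n$ we then have $\|\boldsymbol M_\ell-\tau^2\boldsymbol I\|\le\tau^2/n$. By data processing, the conditional Kullback risk is at most

$$\mathrm D\big[N(\boldsymbol m,\tau^2\boldsymbol I)\,\|\,N(0,\boldsymbol K_0+\boldsymbol M_\ell)\big]\le C+\tfrac12\log|\boldsymbol I+\boldsymbol K_0|.$$

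On the other designs it is at most $Cn$, by Jensen's inequality and (A1). Hence $D_n(K_\ell)\le d_n$, where $d_n=C$ in (i) and, by (10) and (11), $d_n=C(\log n)^{d+1}$ in (ii).

The bounds on $D_n(\pi)$ now follow from (1). Apply Markov's inequality to the log likelihood ratio for $\pi$ conditioned on $\ell\le n^{-4}$. With probability tending to one, the denominator is at least

$$\pi(\ell\le n^{-4})\,e^{-(d_n+1)\log n}.\tag{18}$$

*Numerator.* By Appendix II, $M_\ell$ is regular uniformly in $\ell$, and so is $K_0$ in (ii). Fix $L$ with $2BL^{\gamma-1}\le\vartheta$, and let $\eta^2=c_1\tau^2/2$.

If $N_{M_\ell}>n/L$, then Lemma 1 with $m=n/L$ and (4) give $G_{K_\ell}(h\le\eta)\le e^{-n/C}$.

The remaining kernels have a $1/n$-net of size $n^C$. For large $n$, subadditivity gives $R_{K_\ell}(n)\le2BL^\gamma R_{K_\ell}(n/L)$ for each of them. By Lemma 3(b), the numerator restricted to $E_1$ has expectation at most

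$$e^{-n/C}+n^C\int e^{-R_{M_\ell}(n)/L}\,d\pi(\ell).\tag{19}$$

In case (ii), (12), concavity and Widom's theorem give $R_{M_\ell}(n)\ge n^{d/(2\nu+d)}/C$ for all $\ell\le1$. So (19) is negligible compared with (18).

In case (i), (18) is at least $n^{-C}$, so it suffices to show that (19) decays faster than every power of $n$. Fix $\epsilon>0$. The mass $\pi(\ell>n^\epsilon)$ decays faster than every power, by the moment assumption. We claim that for large $n$ and all $\ell\le n^\epsilon$,

$$R_{M_\ell}(n)\ge\frac{\log n}{C\epsilon},$$

with $C$ independent of $\epsilon$.

The Matérn spectral density dominates a multiple of the Gaussian one, so we need only treat the Gaussian kernel. Let $a_j=1/\ell$. If $N_a\ge\sqrt n$, the claim follows from (4). Otherwise, apply (10) with $\Lambda=\frac14\log n$. The inverse hyperbolic cosines there are at most $3\epsilon\log n$ for large $n$. So at least $1/(C\epsilon)$ eigenvalues exceed $n^{-3/4}/C$, which proves the claim.

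Since $\epsilon$ is arbitrary, (19) has the required decay. In both cases, Markov's inequality and $P_f^n(E_1)\to1$ complete the proof. ∎
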